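# THE SHARP MINIMAX GAP IN MULTICLASS ROBUST FISHER DISCRIMINANT ANALYSIS, WITH AN APPLICATION TO ELECTRICAL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Boyd proved a minimax theorem for the function $x^Ta/\sqrt{x^TBx}$, which solves robust Fisher discriminant analysis with two classes. We determine how much of it survives with $M$ classes, when the means are known, the common covariance lies in a convex compact set, and each class receives one linear score. For the smallest pairwise Fisher ratio, the min-max value is at most $\ln M+1/2$ times the max-min value. With the dimension unrestricted, the worst ratio is $(1+o(1))\ln M$. The proof identifies this ratio exactly with an extremal quantity for resistor networks. It also gives the sharp constant in the localization of electrical flows on weighted graphs with $M$ vertices: the known bound $2\ln M$ improves to $\ln M+1/2$, and the leading constant cannot be lowered.

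**Key words.** minimax theorem, robust optimization, discriminant analysis, electrical flows

**AMS subject classifications.** 90C47, 62H30, 05C21, 60J27

## 1. Introduction.

We study a multiclass version of the fractional function

$$f(x,a,B)=\frac{x^Ta}{\sqrt{x^TBx}}.$$

Let $a_1,\dots,a_M\in\mathbb R^n$ be distinct class means, with $M\ge2$. The classes share a covariance $B$, known only to lie in a convex compact subset $\mathcal U$ of the positive definite matrices $\mathbb S^n_{++}$. A *design* $X=(x_1,\dots,x_M)$ consists of distinct vectors, and it gives class $i$ the score $x_i^Tz$ at an observation $z$. Its quality is

$$F(X,B)=\min_{i<j}f(x_i-x_j,\,a_i-a_j,\,B).$$

**The game and its two values.** The max-min and min-max values are

$$p^\star=\sup_X\inf_{B\in\mathcal U}F(X,B),\qquad d^\star=\inf_{B\in\mathcal U}\sup_XF(X,B),$$

and $0<p^\star\le d^\star$. For fixed $B$, the design $x_i=B^{-1}a_i$ is optimal for all pairs at once. Hence $d^\star=\min_{i<j}d_{ij}$, where

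$$d_{ij}=\min_{B\in\mathcal U}\left((a_i-a_j)^TB^{-1}(a_i-a_j)\right)^{1/2}.$$

The minimax theorem of Kim and Boyd [7, Theorem 1] (see also [8]), applied to one pair, states that

$$d_{ij}=\max_{x\ne0}\frac{x^T(a_i-a_j)}{\sigma(x)},\qquad \sigma(x)=\max_{B\in\mathcal U}\sqrt{x^TBx}. \tag{1}$$

Thus the classes can be served jointly at no cost when $B$ is known, and uncertainty in $B$ creates no gap when $M=2$. We ask what happens when both difficulties are present. The *minimax gap* $\Gamma(M)$ is the supremum of $d^\star/p^\star$ over all dimensions, all sets $\mathcal U$, and all choices of at most $M$ means.

THEOREM 1. (i) *For any $M$ distinct means and any convex compact $\mathcal U\subseteq\mathbb S^n_{++}$, there is a design such that*

$$f(x_i-x_j,a_i-a_j,B)\ge\frac{d_{ij}}{\ln M+1/2}\qquad\forall i<j\quad\forall B\in\mathcal U. \tag{2}$$

(ii) *As $M\to\infty$, we have $\Gamma(M)=(1+o(1))\ln M$. The lower bound holds already for sets $\mathcal U$ of diagonal matrices with a common trace, in a dimension that grows with $M$.*

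In (2), each pair keeps a fixed share of its own robust two-class value. After clearing denominators these conditions are convex in $X$, so such a design can be found by convex optimization.

**An equivalent problem on networks.** A *network* is a connected graph with at least two vertices and conductances $c_e>0$. For an edge $e=(i,j)$, put $b_e=\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is the $i$th unit vector. Let $L=\sum_ec_eb_eb_e^T$ be the Laplacian and $L^\dagger$ its pseudoinverse. The unit electrical flow from $i$ to $j$ and its *length* are

$$I^{ij}_e=c_eb_e^TL^\dagger(\mathbf e_i-\mathbf e_j),\qquad \ell_{ij}=\sum_e|I^{ij}_e|.$$

We write $I^e=I^{ij}$ when $e=(i,j)$. The length $\ell_{ij}$ is at least the graph distance from $i$ to $j$.

PROPOSITION 1. *The gap $\Gamma(M)$ equals the supremum of $\min_{i\ne j}\ell_{ij}$ over networks with at most $M$ vertices.*

Now let $\Lambda(M)$ be the supremum, over the same networks, of the spectral norm of the matrix

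$$\bar\Pi_{ee'}=\sqrt{c_ec_{e'}}\,|b_e^TL^\dagger b_{e'}|.$$

THEOREM 2. *For all $M\ge2$,*

$$\Gamma(M)\le\Lambda(M)\le\sqrt{\ln M\,(1+\ln M)}<\ln M+\tfrac12 .$$

*Moreover, $\Lambda(M)=(1+o(1))\ln M$ as $M\to\infty$.*

All three results are proved in the appendix.

**Earlier work.** Bounding $\Lambda$ is known as the localization problem for electrical flows. Schild, Rao, and Srivastava [11] proved $\Lambda(M)=O(\log^2M)$. The best earlier bound known to us is $\Lambda(M)\le2\ln M$, due to Gurel-Gurevich, Nachmias, and Sachdeva [5]; see [4, Lemma 3], where it is applied to oblivious routing. The logarithmic order was known to be optimal, and Theorem 2 determines the constant.

Our upper bound uses an obstacle problem. We take this idea from recent endpoint estimates for Riesz transforms [1, 9, 12], and combine it with the firm nonexpansiveness of projections. Our lower bound uses a variant of random walk on dynamical percolation [10]. The approximation power of pairwise and score-based classifiers is compared in [2]. We know of no published estimate of $\Gamma(M)$.

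**Outline.** Section 2 interprets the gap in terms of error probabilities. Section 3 gives explicit examples. Section 4 shows that designs built from one covariance matrix, which are optimal for two classes, can lose a factor of order $\sqrt M$. Section 5 concludes.

## 2. A probabilistic interpretation.

**2.1. Pairwise discrimination.** Let $z_i\sim\mathcal N(a_i,B)$ and $z_j\sim\mathcal N(a_j,B)$ be independent, and let $\Phi$ be the standard normal distribution function. The scores prefer the correct labeling of the two samples to the exchanged one with probability

$$\mathbf{Prob}\left(x_i^Tz_i+x_j^Tz_j>x_i^Tz_j+x_j^Tz_i\right)=\Phi\left(f(x_i-x_j,a_i-a_j,B)/\sqrt2\right).$$

For $M=2$ this is the discrimination probability of [7, section 3]. Adding biases to the scores does not change it.

**2.2. Classification.** Consider a linear classifier, which picks the class maximizing $x_i^Tz+v_i$ and breaks ties in a fixed order. If two of the $x_i$ coincide, some class is never picked. Otherwise $f(x_i-x_j,a_i-a_j,B)\le p^\star$ for some pair and some $B\in\mathcal U$. The standardized margins of $a_i$ and $a_j$ in the comparison of these two scores add up to this number. One of the two classes is therefore misclassified with probability at least $\Phi(-p^\star/2)$.

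Alternatively, test each pair with the maximizer in (1) and the midpoint threshold, and pick a class that wins all its tests. This rule errs with probability at most $(M-1)\Phi(-d^\star/2)$, for every class and every $B\in\mathcal U$.

Scale the examples in Theorem 1(ii) so that $d^\star=(\ln M)^{3/4}$. Then $p^\star\to0$. The worst-case error of the pairwise rule tends to zero, while that of every linear classifier is at least $1/2-o(1)$.

## 3. Examples.

**3.1. Three classes.** In a triangle with resistances $r_1,r_2,r_3$, the flow between the ends of edge $k$ has length $1+r_k/(r_1+r_2+r_3)$. In a tree, adjacent vertices have $\ell_{ij}=1$. Proposition 1 gives $\Gamma(3)=4/3$, so the minimax equality already fails for three classes.

**3.2. The hypercube.** Take $\{\pm1\}^k$ with unit conductances, and vertices $u,w$ with, say, $u_1\ne w_1$. Let $h=L^\dagger(\mathbf e_u-\mathbf e_w)$. The function $\chi_T(z)=\prod_{m\in T}z_m$ is an eigenvector of $L$ with eigenvalue $2|T|$. If $l\in T$, the total absolute current in direction $l$ is at least

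$$|\chi_T^Th|=\frac{|\chi_T(u)-\chi_T(w)|}{2|T|}.$$

Use $T=\{l\}$ when $u_l\neq w_l$, and $T=\{1,l\}$ otherwise. Summing over $l$ gives $\Gamma(2^k)\ge(k+1)/2$. For every power of two, therefore,

$$0.72\ln M+\tfrac12\le\Gamma(M)\le\ln M+\tfrac12 .$$

**3.3. Uncertain means.** The theorem in [7] also allows uncertain means. With three classes no finite factor is possible in that generality. Let $B=I$, let $u_0,\dots,u_3$ be orthonormal, and put

$$a_i=\lambda_iu_0+\lambda_{i+1}u_i,\qquad i=1,2,3,$$

where indices are cyclic and $\lambda$ ranges over the probability simplex. The means are distinct for every $\lambda$, so the min-max value is positive. At the $i$th vertex of the simplex, $a_i-a_{i+1}=u_0$. The three numbers $(x_i-x_{i+1})^Tu_0$ sum to zero, so the max-min value is at most zero.

## 4. Designs based on a single covariance.

The method of [7] finds a least-favorable model and uses the nominal design for that model. The multiclass analogue is $x_i=Pa_i$, where $P^{-1}$ is a surrogate covariance. Let $q^\star$ be the max-min value over such designs, with $P\in\mathbb S^n_{++}$ arbitrary.

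PROPOSITION 2. *We always have $d^\star/q^\star\le\sqrt{M-1}$. If $M-1$ is a power of two, the supremum of $d^\star/q^\star$ over instances with $M$ classes is at least $(1+\sqrt{M-1})/2$.*

*Proof.* The upper bound uses the determinant argument of Kiefer and Wolfowitz [6]. Let the columns of $V$ be a basis for the span of the $a_i-a_j$, and let $B^\star$ minimize $\log\det(V^TB^{-1}V)$ over $\mathcal U$. Change basis so that $V^TB^{\star-1}V=I$, and put $W=B^{\star-1}V$. First-order optimality gives

$$\mathbf{Tr}\,W^TBW\le\mathbf{Tr}\,W^TB^\star W\le M-1\qquad\forall B\in\mathcal U.$$

If $a_i-a_j=Vz$, then $\|z\|_2\ge d_{ij}$ and $f(Wz,Vz,B)\ge\|z\|_2/\sqrt{M-1}$. So $P=B^{\star-1}$ achieves the bound.

For the lower bound let $n=M-1$. Starting from $C=0\in\mathbb R$, the recursion

$$C\mapsto\begin{bmatrix}C&C+I\\C-I&-C\end{bmatrix}$$

gives a skew-symmetric $n\times n$ matrix with off-diagonal entries $\pm1$ and $CC^T=(n-1)I$. Take as means the origin and the columns $v_i$ of $I+C/(1+\sqrt n)$. Their $\ell_\infty$ distances are at least one.

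Let $\mathcal U$ be the set of correlation matrices, shifted by $\epsilon I$. Then $\sigma(x)^2=\|x\|_1^2+\epsilon\|x\|_2^2$, so $d^\star\ge(1+\epsilon)^{-1/2}$. For every $P\in\mathbb S^n_{++}$,

$$\sum_iv_i^TPv_i=\frac{2\sqrt n}{1+\sqrt n}\mathbf{Tr}\,P,\qquad \sum_i\sigma(Pv_i)\ge\sum_i\mathbf e_i^T(I+C)^TPv_i=\sqrt n\,\mathbf{Tr}\,P.$$

Hence $q^\star\le2/(1+\sqrt n)$. Let $\epsilon\to0$. ∎

## 5. Conclusions.

With known means and an uncertain common covariance, the two-class minimax equality extends to $M$ classes up to a factor whose worst value is asymptotic to $\ln M$. The same constant governs the localization of electrical flows.

Two questions remain open here. Our lower bound does not show whether $\ln M-\Gamma(M)$ stays bounded. Also, the upper bound concerns the Fisher criterion, which ignores biases. The lower bound applies to classification margins with any biases, but we have not determined the sharp constant for those margins.

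## Appendix A. Proofs.

### A.1. Proof of Proposition 1.

We begin with a consequence of duality. Let $r_{ij}>0$, and suppose that no $X$ satisfies

$$(x_i-x_j)^T(a_i-a_j)>r_{ij}\,\sigma(x_i-x_j)\qquad\forall i<j. \tag{3}$$

(A solution of (3) automatically has distinct $x_i$.) If finitely many finite concave functions are never simultaneously positive, some convex combination of them is nowhere positive [3]. So there are $c_{ij}\ge0$, not all zero, with

$$\sum_{i<j}c_{ij}(x_i-x_j)^T(a_i-a_j)\le\sum_{i<j}c_{ij}r_{ij}\,\sigma(x_i-x_j)\qquad\forall x_1,\dots,x_M.$$

Take a connected component of the graph $\{c_{ij}>0\}$ that contains an edge, and regard it as a network. For vertices $i\neq j$ in it, let $h=L^\dagger(\mathbf e_i-\mathbf e_j)$, extended by zero. By (1), there is $x$ with $\sigma(x)=1$ and $x^T(a_i-a_j)=d_{ij}$. Substitute $x_v=h_vx$. The left side becomes $\sum_v(Lh)_vx^Ta_v=d_{ij}$, so

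$$d_{ij}\le\sum_er_e|I^{ij}_e|. \tag{4}$$

If all $r_{ij}$ equal $p^\star$, then (3) is infeasible, and (4) gives $d^\star/p^\star\le\min_{i\ne j}\ell_{ij}$ for this network.

Conversely, take a network with $n$ edges, and define $a_i\in\mathbb R^n$ by $(a_i)_e=c_eb_e^TL^\dagger\mathbf e_i$. Then $\|a_i-a_j\|_1=\ell_{ij}$. Let

$$\mathcal U=\{\operatorname{diag}(s)+\epsilon I\mid s\ge0,\ \mathbf 1^Ts=1\}.$$

We have $\|x\|_\infty\le\sigma(x)\le\sqrt{1+n\epsilon}\,\|x\|_\infty$, so $d_{ij}\ge\ell_{ij}/\sqrt{1+n\epsilon}$. Since $LL^\dagger b_e=b_e$, every design satisfies

$$\sum_{e=(i,j)}c_e(x_i-x_j)^T(a_i-a_j)=\sum_{e=(i,j)}c_e(x_i-x_j)_e\le\sum_{e=(i,j)}c_e\,\sigma(x_i-x_j).$$

Hence $p^\star\le1$. Letting $\epsilon\to0$ completes the proof. ∎

### A.2. Proof of the upper bounds.

Testing $\bar\Pi$ on the vector $(\sqrt{c_e})$ shows that a weighted average of the lengths $\ell_{ij}$ over edges is at most $\|\bar\Pi\|$. Thus $\Gamma\le\Lambda$.

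Fix a network with $M$ vertices and numbers $y_e>0$ with $\sum_ec_ey_e^2=1$. Choose edges $e,e'$ independently with probabilities $m_e=c_ey_e^2$, and put

$$\gamma=\frac{|b_e^TL^\dagger b_{e'}|}{y_ey_{e'}}.$$

Then $\mathbf E\gamma$ is the quadratic form of $\bar\Pi$ at the unit vector $(\sqrt{c_e}y_e)$. Since $\bar\Pi$ is symmetric and nonnegative, it suffices to bound $\mathbf E\gamma$. Note that

$$\mathbf E\gamma^2=\mathbf{Tr}\,(L^\dagger L)^2=M-1.$$

Let $\gamma_*$ be the decreasing rearrangement of $\gamma$ on $(0,1)$. We will show that

$$\int_s^1\gamma_*^2\le\frac1s-1,\qquad0<s<1. \tag{5}$$

**The setting.** Replace each edge $e$ by an interval of length $y_e$, carrying the measure of density $c_ey_e$. This gives a metric graph with a probability measure $m$. Let $\mathcal H$ be the Hilbert space of continuous functions that are $H^1$ on each edge, modulo constants, with $\langle g,h\rangle=\int g'h'\,dm$.

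For a vertex $v$, define $g_v\in\mathcal H$ by $\langle g_v,h\rangle=h(v)-\int h\,dm$. Let $\psi_v$ be linear on each edge, equal to one at $v$ and zero at the other vertices. Direct integration gives $\langle\psi_v,h\rangle=\sum_wL_{vw}h(w)$, that is,

$$\psi_v=\sum_wL_{vw}g_w. \tag{6}$$

For $e=(i,j)$, it follows that $g_i-g_j$ is the linear interpolation of $L^\dagger b_e$. In particular, $|(g_i-g_j)'|=y_e\gamma$ on the edge $e'$.

Call $\nu$ *admissible* if $0\le\nu\le1/s$ and $\int\nu\,dm=1$. Define $U_\nu\in\mathcal H$ by $\langle U_\nu,h\rangle=\int(\nu-1)h\,dm$. The admissible functions form a weakly compact convex set in $L^2(m)$, so the $U_\nu$ form a closed convex set in $\mathcal H$. Let $\mathcal P$ be the projection onto this set.

**The residual has small support.** Let $g=\sum_v\mu_vg_v$ be a convex combination, and write $\mathcal Pg=U_\nu$ and $W=g-\mathcal Pg$. We claim that $W'=0$ outside a set of measure at most $s$.

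The optimality condition for the projection says that $\nu$ maximizes $\int W\nu\,dm$ among admissible functions. So there is a level $\theta$ such that, almost everywhere, $\nu=1/s$ on $\{W>\theta\}$ and $\nu=0$ on $\{W<\theta\}$. For $h=\max\{\theta-W,0\}$,

$$-\|h\|^2=\langle W,h\rangle=\sum_v\mu_vh(v)-\int h\nu\,dm=\sum_v\mu_vh(v)\ge0 .$$

Thus $h$ is constant. It is zero, since otherwise $\nu$ would vanish. Hence $W=\theta$ outside $\{W>\theta\}$, a set of measure at most $s$. An absolutely continuous function has zero derivative almost everywhere on a level set, and the claim follows.

**Moving the source along an edge.** For $e=(i,j)$ and $\tau\in[0,1]$, let $U_{e,\tau}$ and $W_{e,\tau}$ be the projection and residual of $g_j+\tau(g_i-g_j)$. Both are Lipschitz in $\tau$. A dot denotes the derivative in $\tau$. Projections satisfy $\|\mathcal Pg-\mathcal P\tilde g\|^2\le\langle\mathcal Pg-\mathcal P\tilde g,g-\tilde g\rangle$, so

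$$\|\dot U_{e,\tau}\|^2\le\langle\dot U_{e,\tau},g_i-g_j\rangle\quad\text{for almost every }\tau.$$

Choose $e$ with probability $m_e$, choose $\tau$ uniformly, and choose a point of the metric graph according to $m$. Let $\Omega$ be the event that $W'_{e,\tau}\ne0$ at this point. By the claim, $\mathbf{Prob}(\Omega)\le s$.

The function $W'_{e,\tau}$ has a version that is absolutely continuous in $\tau$ at almost every point. Its $\tau$-derivative therefore vanishes almost surely off $\Omega$, which means that $(g_i-g_j)'=\dot U'_{e,\tau}$ there. Using (6), we obtain

$$\begin{aligned}
\mathbf E[\gamma^2;\Omega^c]&\le\sum_ec_e\int_0^1\|\dot U_{e,\tau}\|^2d\tau
\le\sum_{e=(i,j)}c_e\langle\mathcal Pg_i-\mathcal Pg_j,\,g_i-g_j\rangle\\
&=\sum_v\langle\mathcal Pg_v,\psi_v\rangle\le\left(\frac1s-1\right)\sum_v\int\psi_v\,dm=\frac1s-1 .
\end{aligned}$$

This proves (5).

**Conclusion.** Put $w(s)=\max\{s,1/M\}$. By Fubini's theorem and (5),

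$$\int_0^1w\gamma_*^2\le\frac{M-1}M+\int_{1/M}^1\left(\frac1s-1\right)ds=\ln M .$$

Also $\int_0^1ds/w(s)=1+\ln M$. The Cauchy–Schwarz inequality gives $\mathbf E\gamma\le\sqrt{\ln M(1+\ln M)}$, which is the upper bound in Theorem 2.

For Theorem 1(i), suppose that (3) is infeasible with $r_{ij}=d_{ij}/(\ln M+1/2)$. By (4), the positive vector $z_e=\sqrt{c_e}\,d_e$ satisfies $\bar\Pi z\ge(\ln M+1/2)z$ entrywise. This contradicts the bound just proved. So (3) has a solution, and it satisfies (2). ∎

### A.3. From Markov chains to networks.

Consider an irreducible reversible continuous-time chain on a finite set $S$, with $|S|\ge2$. Let $q_{ij}$ be its rates, $\pi$ its stationary law, and $P_t$ its transition matrices. It defines a network with $c_e=\pi_iq_{ij}$. For $e=(i,j)$, put

$$\beta_e(t,v)=\frac{P_t(v,i)}{\pi_i}-\frac{P_t(v,j)}{\pi_j}=\frac{P_t(i,v)-P_t(j,v)}{\pi_v},\qquad\alpha_e(t)=\sum_v\pi_v|\beta_e(t,v)|.$$

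Let $\kappa$ be the largest eigenvalue of the matrix with entries $\sqrt{c_ec_{e'}}\int_0^\infty\alpha_e\alpha_{e'}\,dt$.

LEMMA 1. *For every such chain, $\liminf_{M\to\infty}\Gamma(M)/\ln M\ge\kappa/\ln|S|$.*

*Proof.* Since $P_t$ is invertible, $\alpha_e(t)>0$. By the Perron–Frobenius theorem there are $y_e>0$ with

$$\sum_{e'}c_{e'}y_{e'}\int_0^\infty\alpha_e\alpha_{e'}\,dt=\kappa y_e .$$

Fix $\eta\in(0,1/4)$. We let $k\to\infty$, and constants may depend on the chain and on $\eta$.

**Step 1: A product network.** Take the network of $k$ independent copies of the chain, on $S^k$. Each of its edges changes one coordinate, its *direction*, along an edge of the original network, its *type*.

Call a vertex $w$ *typical* if its empirical distribution $\hat w$ satisfies

$$\sum_v(\hat w_v-\pi_v)^2/\pi_v\le\eta^2\min_v\pi_v .$$

This implies $\hat w\ge(1-\eta)\pi$. An edge is typical if both ends are.

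Let $\bar e=(w,w')$ have type $e$ and, say, direction 1. The potential of its unit flow at a vertex $u$ is

$$\int_0^\infty\frac{P_t^{\otimes k}(w,u)-P_t^{\otimes k}(w',u)}{\pi^{\otimes k}(u)}\,dt .$$

An edge of type $e'$ and direction $l\ge2$ is specified by its first coordinate $v$ and its other fixed coordinates $z\in S^{k-2}$. The current through it is $\int_0^\infty\xi(t)\mu_t(z)\,dt$, where

$$\xi(t)=c_{e'}\pi_v\,\beta_e(t,v)\,\beta_{e'}(t,w_l),\qquad\mu_t(z)=\prod_{m\ne1,l}P_t(w_m,z_m).$$

The function $\xi$ belongs to a fixed finite family of continuous integrable functions. We need two consequences of Chebyshev's inequality.

First, let $\mathcal Z$ be the set of $z$ all of whose completions to $S^k$ are typical. Under $\mu_t$, the empirical distribution of $z$ concentrates at $\hat wP_t$. For $t>0$, the matrix $P_t$ strictly contracts the distance to $\pi$ used above. So $\mu_t(\mathcal Z)\to1$ for each $t>0$, uniformly over typical $w$. There is also a constant $t_0$ such that, for each $t>t_0$, this holds uniformly over all $w$. Put $t_w=0$ for typical $w$, and $t_w=t_0$ otherwise.

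Second, $t$ can be estimated from $z$. By the spectral theorem, each $P_t(u,u)$ is strictly decreasing in $t$. The fraction of coordinates with $z_m=w_m$ concentrates at the average of the $P_t(w_m,w_m)$. Inverting this average gives an estimate $\hat t(z)$. For each $t>0$, it tends to $t$ in $\mu_t$-probability, uniformly in $w$ and $l$.

These facts and dominated convergence give, uniformly in $w$ and $l$,

$$\sum_{z\in\mathcal Z}\left|\int_0^\infty\xi(t)\mu_t(z)\,dt\right|\ge\int_0^\infty\xi(t)\sum_{z\in\mathcal Z}\mu_t(z)\operatorname{sgn}\xi(\hat t(z))\,dt\ge\int_{t_w}^\infty|\xi|\,dt-o(1).$$

Multiply by $y_{e'}$ and sum over $v$, $e'$, and $l$. With $e'$ denoting the type of $\bar e'$, we get

$$\frac1k\sum_{\bar e'\text{ typical}}y_{e'}|I^{\bar e}_{\bar e'}|\ge\int_{t_w}^\infty\alpha_e(t)\sum_{e'}c_{e'}y_{e'}\sum_u\hat w_u|\beta_{e'}(t,u)|\,dt-o(1).$$

For typical $w$, the integral is at least $(1-\eta)\kappa y_e$. For every $w$ it is at least a positive constant, because $P_t(u,\cdot)\ne\pi$ for all $u$ and $t$.

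Give typical edges of type $e$ the weight $y_e$, and the others a sufficiently small constant multiple of $y_e$. Rescale the weights, and from now on use $e,e',c,y$ for the product network. For large $k$ we have, with a constant $C$,

$$1\le y_e\le C,\qquad\sum_{e'}y_{e'}|I^e_{e'}|\ge\rho\,y_e,\qquad\rho=(1-2\eta)\kappa k. \tag{7}$$

Enlarge $C$ so that the conductances of any square in two coordinate directions are within a factor $C$ of each other.

**Step 2: Subdivision.** Let $K=\lceil\rho(1+(3C+1)/\eta)\rceil$. Replace each edge $e$ by a path with the same total resistance. Its two end edges each take a fraction $\eta$ of the resistance. The rest is divided equally among $\lceil Ky_e\rceil$ middle edges. The new network has $O(k^2|S|^k)$ vertices. We bound $\ell_{pq}$ from below for all distinct vertices $p,q$.

Suppose first that both lie on the path of $e$, separated by a fraction $\tau$ of its resistance. For large $k$ we have $\tau\ge(1-2\eta)/\lceil Ky_e\rceil$. Every other path $e'$ carries the current $\tau|I^e_{e'}|$ in absolute value. Since $|I^e_e|\le1$, (7) gives

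$$\ell_{pq}\ge\tau K(\rho-1)y_e\ge(1-2\eta)\frac K{K+1}(\rho-1). \tag{8}$$

For all other pairs we show $\ell_{pq}\ge\rho$. This is clear if the graph distance is at least $\rho$. Otherwise $p$ and $q$ are interior to two paths $e$ and $e'$ with a common end $v$, and both are within $\rho$ steps of $v$.

Let $J$ be the current from $p$ toward the other end $v'$ of $e$. Let $J'$ be the current reaching $q$ from the other end of $e'$. Both are nonnegative by the maximum principle. Outside these two paths the flow is acyclic, with total supply $\bar J=\max\{J,J'\}$, so no edge there carries more than $\bar J$.

Let $\tau\ge\eta$ be the fraction of the resistance of $e$ between $v$ and $p$. Computed along $e$, the potential at $v'$ exceeds that at $v$ by $(\tau-J)/c_e$. We can also go from $v$ to $v'$ along three sides of a square, using a direction different from those of $e$ and $e'$. This bounds the same difference by $3C\bar J/c_e$. Hence $\bar J\ge\eta/(3C+1)$. At least $K-\rho$ edges carry the current $\bar J$, so $\ell_{pq}\ge\rho$.

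Thus the last bound in (8) holds for all pairs. Given $M$, take the largest $k$ for which the network has at most $M$ vertices. Then $k=(1+o(1))\ln M/\ln|S|$. Proposition 1 gives

$$\liminf_{M\to\infty}\frac{\Gamma(M)}{\ln M}\ge(1-2\eta)^2\frac{\kappa}{\ln|S|}.$$

Let $\eta\to0$. ∎

### A.4. An asymptotically optimal chain.

LEMMA 2. *The supremum of $\kappa/\ln|S|$ over finite irreducible reversible chains is at least one.*

The chain is a walk on a tree whose edges have fluctuating heights. The walker can cross an edge only at its maximal height, so the heights behind the walker tend to fall. This drift gives the lower bound on $\kappa$.

*Proof.* Fix $\epsilon\in(0,1/4)$. We choose large integers $R$, $H$, and $T$, in this order.

**Step 1: The walk on a tree.** Let $Q$ be the transition matrix on $\{0,\dots,H\}$ that steps down with probability $(1+\epsilon)/2$ and up with probability $(1-\epsilon)/2$, staying in place when a step would leave the range. It is reversible for the law $\nu(h)\propto((1-\epsilon)/(1+\epsilon))^h$. Let $N$ be the least even integer with $D:=N\nu(H)\ge H$. As $H\to\infty$,

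$$\ln N=(1+o(1))\,H\ln\frac{1+\epsilon}{1-\epsilon}. \tag{9}$$

Let $\mathbb F$ be the free group on $N/2$ generators, with its $N$-regular Cayley tree. Seen from a vertex $g$, the incident edges have *depth* 1, the next edges have depth 2, and so on. A state consists of a position $g$ and a height in $\{0,\dots,H\}$ for each edge of depth at most $R$. Put $\lambda=(1-\epsilon)H/(\epsilon R)$. There are two kinds of moves.

- *Height moves.* For each $r\le R$, at rate $\lambda$, all heights at depth $r$ simultaneously take independent $Q$-steps.
- *Jumps.* Each incident edge of height $H$ is crossed at rate $1/D$. Heights whose depth now exceeds $R$ are discarded, and newly required heights are drawn independently from $\nu$.

Left translation by $g^{-1}$ identifies the height configurations with a fixed finite set $\Theta$. The rates then depend only on the configuration, and a jump multiplies $g$ on the right by a generator or its inverse.

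Both kinds of moves satisfy detailed balance for counting measure times the product of the laws $\nu$. For a jump, the flux in either direction is $1/D$ times the product of $\nu$ over the union of the old and new edges.

Start at the identity, with independent heights of law $\nu$. The configuration is then stationary. The total jump rate $J_t$ is $1/D$ times a binomial variable of mean $D$, so $\mathbf EJ_t=1$ and $\mathbf E|J_t-1|\le D^{-1/2}$. The number of jumps in $[0,T]$, minus $\int_0^TJ_t\,dt$, has mean zero and variance $T$. Hence

$$\mathbf{Prob}\left(\text{more than }(1+\epsilon)T\text{ jumps in }[0,T]\right)\le\frac{D^{-1/2}+T^{-1/2}}{\epsilon}. \tag{10}$$

**Step 2: Heights behind the walker are rarely zero.** Fix an end of the tree. Let $h_r$ be the height of the $r$th edge on the ray from the walker to this end, and put $h_0=H$. Let

$$s=\frac{\epsilon R}H,\qquad\phi(h)=e^{-sh},\qquad m_r=\frac1T\int_0^T\mathbf E\,\phi(h_r(t))\,dt .$$

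We have

$$\lambda(Q\phi-\phi)\le b\phi+e^{-\epsilon R},\qquad b=\lambda(\epsilon\sinh s+\cosh s-1).$$

Indeed, the left side equals $b\phi$ at interior heights and is smaller at $0$. At $H$ it exceeds $b\phi$ by at most $\lambda s\,\phi(H)\le e^{-\epsilon R}$. As $H\to\infty$, we have $b\to\epsilon(1-\epsilon)$.

A jump away from the end replaces $h_r$ by $h_{r-1}$. A jump toward it has rate at most $1/D$. Since $0<\phi\le1$, the generator applied to $\phi(h_r)$ is at most

$$b\phi(h_r)+e^{-\epsilon R}+\phi(h_{r-1})-\phi(h_r)+|J_t-1|+D^{-1}.$$

Taking expectations and averaging over $[0,T]$ gives

$$(1-b)m_r\le m_{r-1}+e^{-\epsilon R}+D^{-1/2}+D^{-1}+T^{-1},\qquad m_0=e^{-\epsilon R}.$$

For large $H$ and $T$, it follows that $m_r\le(2R+1)e^{-\epsilon R}(1-b)^{-R}$ for all $r\le R$. Because $e^{-\epsilon}<1-\epsilon(1-\epsilon)$, we can fix $R$ so that, for all large $H$ and $T$,

$$\frac1T\int_0^T\mathbf{Prob}(h_r(t)=0)\,dt\le m_r\le\frac{\epsilon^2}2,\qquad1\le r\le R. \tag{11}$$

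**Step 3: A finite quotient.** Let $\mathcal B\subset\mathbb F$ be the ball of radius $(1+\epsilon)T$ about the identity, and let $n_0=T^3|\mathcal B|$. A right action of $\mathbb F$ on $\{1,\dots,n_0\}$ turns the walk into a chain on $S=\{1,\dots,n_0\}\times\Theta$. This chain is reversible for the uniform law times the product of the laws $\nu$. As $T\to\infty$,

$$\ln|S|\le(1+\epsilon)T\ln N+o(T). \tag{12}$$

Let the generators act by independent uniform permutations. A nontrivial reduced word of length at most $3T$ fixes a given point with probability at most $9T^2/(n_0-3T)$. To see this, reveal its trajectory one step at a time. Until the first repetition, each step is uniform among at least $n_0-3T$ points.

For positions $o$ and $p$, let $\hat g(o,p)$ be an element of $\mathcal B$ taking $o$ to $p$, or the identity if there is none. Let $o$ be uniform, and let $g_t$ be the position of the walk on the tree. By a union bound over $\mathcal B$,

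$$\mathbf{Prob}\left(g_t\in\mathcal B,\ \hat g(o,og_t)\ne g_t\right)=O(1/T).$$

Together with (10), this allows us, for large $H$ and $T$, to fix an action such that

$$\frac1T\int_0^T\mathbf{Prob}\left(\hat g(o,og_t)\ne g_t\right)dt<\frac{\epsilon^2}4. \tag{13}$$

**Step 4: The bound on $\kappa$.** Let $q'$ and $c'$ be the rates and conductances contributed by height moves. Then $\sum_ec'_e\le\lambda R/2$. Put $A(t)=\sum_ec'_e\alpha_e(t)$. For any antisymmetric functions $\omega_w$ with $|\omega_w|\le1$, summation by parts gives

$$A(t)\ge\sum_w\pi_w\sum_{e=(z,z')}c'_e\,\omega_w(z,z')\beta_e(t,w)=\sum_{w,z}\pi_wP_t(w,z)\sum_{z'}q'_{zz'}\,\omega_w(z,z'). \tag{14}$$

Suppose that $w$ has position $o$ and $z$ has position $p$. Read the configuration of $z$ as heights around $\hat g(o,p)$. Let $\omega_w(z,z')$ be the decrease, under the height move from $z$ to $z'$, of the sum of the $R$ heights on the ray toward the fixed end. A height move changes at most one of these, by at most one, so $|\omega_w|\le1$.

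The innermost sum on the right of (14) always lies in $[-\lambda R,\lambda R]$. When $\hat g(o,og_t)=g_t$, it is at least

$$\lambda\sum_{r=1}^R\left(\epsilon-\mathbf 1[h_r=0]\right).$$

By (11) and (13),

$$\frac1T\int_0^TA(t)\,dt>\lambda R\,\epsilon(1-\epsilon).$$

If the chain is reducible, add transitions from every $z$ to every $z'\ne z$ at rate $\zeta\pi_{z'}$. This preserves reversibility. For small $\zeta>0$ it also preserves the last inequality, by continuity.

Test the matrix defining $\kappa$ on the vector $(c'_e/\sqrt{c_e})$. Since $c'_e\le c_e$, the Cauchy–Schwarz inequality gives

$$\kappa\ge\frac{\int_0^TA(t)^2dt}{\sum_ec'_e}\ge2T\lambda R\,\epsilon^2(1-\epsilon)^2=2\epsilon(1-\epsilon)^3HT .$$

Use (12) and (9), letting first $T$ and then $H$ tend to infinity. The supremum of $\kappa/\ln|S|$ is at least

$$\frac{2\epsilon(1-\epsilon)^3}{(1+\epsilon)\ln\frac{1+\epsilon}{1-\epsilon}},$$

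which tends to one as $\epsilon\to0$. ∎

Lemmas 1 and 2 give $\Gamma(M)\ge(1-o(1))\ln M$, and section A.1 realizes the networks by diagonal covariances with a common trace. Together with section A.2, this proves Theorem 1(ii) and completes the proof of Theorem 2.
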